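# How Fast Can the Stiff Move? - Lower Bounds for Conjugate Direction Frank-Wolfe Methods with Applications to Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is gained by making each Frank-Wolfe search direction conjugate to the $N$ preceding ones, with exact line searches. The cases $N=1,2$ are the methods CFW and BFW of Mitradjieva and Lindberg. To a nondegenerate boundary optimum we attach a number $\nu$, which equals $n$ for $n$ identical parallel roads. If $\nu>4N+4$, a class of safeguarded $N$-conjugate methods, started near the optimum but off the optimal face, has error of exact order $1/k$, with an explicit lower bound on the constant. This bound is essentially attained on a network of $n$ parallel roads and a bypass, with affine costs and the usual free flow start. There, if $N/n$ is below a small absolute constant, no safeguard is ever activated. The speed-up over plain Frank-Wolfe is then $C(N/(n-1))^2+O(N/n^2+e^{-cn/N})$, where $C$ is the Catalan generating function. We further construct, for every $N\ge1$, a quadratic program with an optimal face of dimension $N+1$ on which $N$ conjugate directions give error of order $1/k$, whereas $N+1$ reach the face in $N+2$ iterations.

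## Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) zigzags when the optimum lies inside a proper face of the feasible polytope. The classical results of (Canon & Cullum, 1968) and (Wolfe, 1970) make this precise: on a fixed problem the error can exceed $k^{-1-\varepsilon}$ for infinitely many iterations $k$, for every $\varepsilon>0$.

In traffic assignment a standard remedy is that of (Mitradjieva & Lindberg, 2013), who make the search direction conjugate to the previous one (CFW) or the previous two (BFW). They prove that CFW converges, but give no rate. In their experiments the errors behave like $const./k$, and CFW needs about a tenth of the iterations of FW. They credit the gain to better directions, and to occasional steps of length one, which remove nonoptimal extreme points. The extension to $N$ directions was made in (Ignashin & Yarmoshik, 2024), where $N=3$ often did best. It is natural to ask whether some fixed $N$ eliminates zigzagging and, if not, how much $N$ directions are worth.

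The lower bounds known to us do not answer this. The Canon-Cullum argument needs the point towards which one moves to stay away from the optimum. This is automatic for a vertex, but conjugate methods move towards adaptively weighted averages of all earlier vertices. The bounds of (Jaggi, 2013) and (Lan, 2013) cover such averages, but only while $k$ is below the dimension. Closest to our question is (Chen & Sun, 2023), which proves a $1/k$ barrier for Runge-Kutta versions of FW with predetermined coefficients. That paper also obtains local rates better than $1/k$ by averaging all earlier vertices. A lower bound for conjugate methods must therefore use the conjugacy equations themselves.

We show that these equations lead to a quadratic recursion for the reciprocal weight of the newest vertex. Its fixed point is the Catalan generating function

$$C(\rho)=\frac{2}{1+\sqrt{1-4\rho}},\qquad C=1+\rho C^2,\qquad C^2=1+2\rho+5\rho^2+14\rho^3+\cdots .$$

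In the next section we describe the methods. Section 2 gives the lower bound for runs started near a nondegenerate optimum, and the example with a face of dimension $N+1$. In Section 3 we turn to a traffic network with $n$ parallel roads and determine, for small $N/n$, the constant in the $const./k$ law up to a small error. The longer proofs are in the appendices.

## 1 The Frank-Wolfe Method and its Conjugate Versions

Let $f$ be convex and twice continuously differentiable, let $X$ be a polytope, and consider

$$\text{(P)}\qquad f^*=\min_{x\in X}f(x).$$

For a solution $x^*$ put $\ell(x)=\nabla f(x^*)^T(x-x^*)$, which is nonnegative on $X$. The *optimal face* is $F=\{x\in X:\ell(x)=0\}$.

**Condition 1 (Nondegenerate boundary optimum)** *We have $1\le\dim F<\dim X$, the point $x^*$ lies in the relative interior of $F$, and $\nabla^2f(x^*)$ is positive definite on the subspace parallel to $X$.*

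Under this condition $x^*$ is unique. We write $\langle u,v\rangle=u^T\nabla^2f(x^*)v$ and $\|u\|^2=\langle u,u\rangle$, and let $V$ be the set of vertices of $F-x^*$.

### 1.1 The N-Conjugate Method

At the iterate $x_k$, let $y_k$ be any vertex minimizing $\nabla f(x_k)^Ty$ over $X$. Put

$$E_k=f(x_k)-f^*,\qquad \ell_k=\ell(x_k),\qquad G_k=\nabla f(x_k)^T(x_k-y_k).$$

By convexity $\ell_k\le E_k\le G_k$. With $J_k=\{j\ge0:k-N\le j<k\}$, the search direction is

$$d_k=y_k-x_k+\sum_{j\in J_k}a_{kj}d_j. \tag{1}$$

The *$N$-conjugate method* takes $a_{kj}$ equal to

$$\hat a_{kj}=-\frac{(y_k-x_k)^TH_kd_j}{d_j^TH_kd_j},\qquad H_k=\nabla^2f(x_k). \tag{2}$$

For $N=0$ this is plain FW. The next lemma shows that nonnegative coefficients give $d_k=M_k(s_k-x_k)$ for a *point of sight* $s_k\in X$. The new iterate is $x_{k+1}=x_k+\tau_k(s_k-x_k)$, where $\tau_k\in[0,1]$ is found by exact line search. After a *full step*, $\tau_k=1$, the stored directions are discarded.

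**Lemma 1** *Suppose that the coefficients in iterations $0,\dots,k$ are nonnegative and that $\tau_j<1$ for $j<k$. Put $T_k=\prod_{j<k}(1-\tau_j)^{-1}$. Then $d_k=M_k(s_k-x_k)$, where*

$$M_ks_k=y_k+\sum_{j\in J_k}b_{kj}M_js_j,\qquad M_k=1+\sum_{j\in J_k}b_{kj}M_j=1+\sum_{j\in J_k}a_{kj}M_j\frac{T_k}{T_j}, \tag{3}$$

$$b_{kj}=a_{kj}+\frac{T_{j+1}-T_j}{M_j}\sum_{i\in J_k,\,i\le j}\frac{a_{ki}M_i}{T_i}. \tag{4}$$

*In particular $s_k$ is a convex combination of $y_0,\dots,y_k$, with weight at least $1/M_k$ on $y_k$.*

**Proof:** The update reads $T_{j+1}x_{j+1}=T_jx_j+(T_{j+1}-T_j)s_j$. Summing gives

$$T_i(x_k-x_i)=\sum_{j=i}^{k-1}(T_{j+1}-T_j)(s_j-x_k).$$

By induction $d_i=M_i(s_i-x_k)+M_i(x_k-x_i)$ for $i<k$. Inserting both formulas in (1) we get $d_k=(y_k-x_k)+\sum_jb_{kj}M_j(s_j-x_k)$. The last expression for $M_k$ follows by telescoping. ⋄

If all $y_j$ lie in $F$, then so does $s_k$, and $\ell_{k+1}=(1-\tau_k)\ell_k$. Only a full step can then bring the iterates onto $F$.

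### 1.2 Regular and Safeguarded Runs

**Definition 1** *Iteration $k$ is regular if $a_{kj}=\hat a_{kj}\ge0$ for all $j\in J_k$, and $\tau_k<1$.*

Let $f$ be quadratic, let iterations $0,\dots,k-1$ be regular, and let $a_{kj}=\hat a_{kj}$. Then (1) is a Gram-Schmidt step. By the usual induction, any $N+1$ consecutive directions among $d_0,\dots,d_k$ are mutually conjugate, and

$$\nabla f(x_k)^Td_j=0\qquad\text{for }\max(0,k-N-1)\le j<k. \tag{5}$$

Together with (1) this gives, for $k\ge1$,

$$\nabla f(x_k)^T(y_{k-1}-x_k)=\nabla f(x_k)^T(s_{k-1}-x_k)=0. \tag{6}$$

It also gives $\nabla f(x_k)^Td_k=-G_k$. Hence

$$\tau_k=\frac{M_kG_k}{\|d_k\|^2},\qquad E_k-E_{k+1}=\frac{G_k^2}{2\|d_k\|^2}, \tag{7}$$

provided that the coefficients are nonnegative and the first quotient is at most 1.

On a quadratic, a regular run with all $M_k\le2$ is literally a run of the algorithms of (Mitradjieva & Lindberg, 2013). For $N=1$ it is CFW with any threshold $\delta\le1/2$, their weight $\alpha_k$ being $1-1/M_k$. For $N=2$ it is BFW, started by one FW step and one CFW step. Their Newton line search is exact in this case.

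In general $\hat a_{kj}$ may be negative, and some safeguard is needed. We allow the following class.

**Condition 2 (Safeguarded run)** *There is a $\gamma>0$ such that, for all $k$ and $j\in J_k$,*

$$0\le a_{kj}\le\max(0,\hat a_{kj}),\qquad -\nabla f(x_k)^Td_k\ge\gamma G_k .$$

This permits restarting, dropping directions, and clipping or damping the coefficients, as long as descent is sufficient. It includes CFW with a FW step whenever $\hat a_{k,k-1}<0$. It excludes rules that put a positive coefficient in place of a negative one, as the printed CFW rule sometimes does.

## 2 Lower Bounds for Conjugate Direction Frank-Wolfe Methods

### 2.1 Step Lengths and Descent

We first need a quantitative form of the Canon-Cullum comparison between $\sum\tau_k$ and $\sum\tau_k^2$. The gap estimate in the proof is of the kind used in (Guélat & Marcotte, 1986).

**Lemma 2** *Assume Condition 1. Consider an infinite run with $x_0\notin F$ such that, for some $c_0>0$ and all $k$,*

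$$s_k\in F,\qquad \tau_k<1,\qquad \|s_k-x^*\|\ge c_0,\qquad \nabla f(x_k)^T(x_k-s_k)\ge c_0G_k.$$

*Then $\theta_k=1/\ell_{k+1}-1/\ell_k$ stays between two positive constants, and*

$$\frac1{kE_k}=\frac1k\sum_{j<k}\theta_j+o(1)=\frac1{2k}\sum_{j<k}\theta_j^2\|s_j-x^*\|^2+o(1). \tag{8}$$

*Consequently $E_k=\Theta(1/k)$ and $\liminf kE_k\ge\frac12\liminf\|s_k-x^*\|^2$.*

**Proof:** Here $c$ and $K$ denote positive constants independent of $k$. The directional derivative vanishes at $x_{k+1}$, and the hessian is bounded. Hence $\tau_k\ge cG_k$ and $E_k-E_{k+1}\ge cG_k^2\ge cE_k^2$. It follows that $u_k=x_k-x^*\to0$.

Since $\tau_k\|s_k-x_k\|=\|u_{k+1}-u_k\|$, also $\tau_k\to0$. Taylor expansion at $x_{k+1}$ gives

$$E_k-E_{k+1}=\left(\tfrac12+o(1)\right)\tau_k^2\|s_k-x^*\|^2. \tag{9}$$

By convexity $\nabla f(x_k)^Tu_k\ge\ell_k$, and so

$$G_k\ge\nabla f(x^*)^Tu_k+\max_{v\in V}\left(-\langle u_k,v\rangle\right)-o(\|u_k\|).$$

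As functions of $u_k$, the first two terms are continuous, positively homogeneous and nonnegative on the tangent cone of $X$ at $x^*$. If the first vanishes, then $u_k\in\operatorname{span}V$. If the second vanishes, then $u_k$ is orthogonal to $V$, because $0$ is in the relative interior of $\operatorname{conv}V$. By compactness $G_k\ge c\|u_k\|$, and thus $\tau_k\ge c\|u_k\|$, for large $k$.

Put $q_k=E_k-\ell_k=(\frac12+o(1))\|u_k\|^2$. By (9), for large $k$,

$$q_{k+1}\le q_k+\tau_k\ell_k-c\tau_k^2\le q_k-\tfrac c2\tau_k^2+K\ell_k^2\le(1-c')q_k+K\ell_k^2$$

with $c'>0$. As $\ell_{k+1}/\ell_k\to1$, the ratio $q_k/\ell_k^2$ is bounded. Therefore $\|u_k\|=O(\ell_k)$, $E_k/\ell_k\to1$, and $c\ell_k\le\tau_k\le K\ell_k$.

This bounds $\theta_k=\tau_k/\ell_{k+1}$ and proves the first part of (8). The second part follows by summation, since (9) gives

$$1/E_{k+1}-1/E_k=\tfrac12\theta_k^2\|s_k-x^*\|^2+o(1).$$

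Finally let $A_k=\frac1k\sum_{j<k}\theta_j$ and $S=\liminf\|s_k-x^*\|^2$. By (8) and the Cauchy-Schwarz inequality, $A_k\ge\frac12SA_k^2-o(1)$. Hence $\limsup A_k\le2/S$. ⋄

### 2.2 A General Lower Bound

It remains to keep $s_k$ away from $x^*$. Define

$$\mu=\max_{v,v'\in V}\left(-\langle v,v'\rangle\right)>0,\qquad \nu=1+\frac1\mu\min_{v\in V}\|v\|^2 .$$

**Theorem 1 (Lower bound for safeguarded runs)** *Assume Condition 1 and $\nu>4N+4$. There is an $\varepsilon>0$ such that every run satisfying Condition 2, with $x_0\in X\setminus F$ and $E_0\le\varepsilon$, never takes a full step and has $E_k=\Theta(1/k)$. Moreover*

$$\liminf_{k\to\infty}kE_k\ \ge\ \frac\mu2\left(\frac{\nu}{C(\rho)^2}-1\right),\qquad \rho=\frac N{\nu-4}.$$

**Proof:** The objective decreases, so all iterates lie within $o(1)$ of $x^*$ as $\varepsilon\to0$. For small $\varepsilon$ every $y_k$ is thus a vertex of $F$.

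By Lemma 1, $p_j=M_j(s_j-x^*)$ is a nonnegative combination of $V$ with total weight $M_j$, and one weight is at least 1. We have $\langle v,v'\rangle+\mu\ge0$ and $\|v\|^2+\mu\ge\mu\nu$ for $v,v'\in V$. Expanding the inner products gives

$$\|p_j\|^2\ge\mu(\nu-M_j^2),\qquad -\langle v,p_j\rangle\le\mu M_j\quad(v\in V). \tag{10}$$

We show by induction that $M_k\le2$ and $\tau_k<1$. If $M_j\le2$, then $\|s_j-x^*\|^2\ge\mu(\nu/4-1)>0$ by (10). Since $x_j$ and $x_{j+1}$ are both close to $x^*$, this forces $\tau_j=o(1)$, uniformly in $j$.

Suppose now that $M_j\le2$ for $j<k$. For $j\in J_k$ we have $d_j=p_j+o(1)$ and $T_k/T_j=1+o(1)$. By (2) and (10), $a_{kj}\le M_j/(\nu-4)+o(1)$. Then (3) gives

$$M_k\le1+\frac1{\nu-4}\sum_{j\in J_k}M_j^2+o(1). \tag{11}$$

The right side is at most $1+4\rho+o(1)$, which is below 2 for small $\varepsilon$. This completes the induction.

Lemma 2 now applies, and $x_k\to x^*$. Hence (11) also holds with an $o(1)$ that tends to zero as $k\to\infty$. The number $\bar M=\limsup M_k$ therefore satisfies $\bar M\le1+\rho\bar M^2$ and $\bar M\le2$, which imply $\bar M\le C(\rho)$. By (10), $\liminf\|s_k-x^*\|^2\ge\mu(\nu/C(\rho)^2-1)$, and Lemma 2 gives the bound. ⋄

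### 2.3 The Smallest Face That Defeats N Directions

Restricted simplicial decomposition is finite when it retains more than $\dim F$ extreme points (Hearn, Lawphongpanich, & Ventura, 1985). Regular runs have a threshold of the same kind.

**Theorem 2 (Dimension threshold)** *Let $N\ge1$.*

*a) There is a problem (P) in $\mathbb R^{N+2}$ satisfying Condition 1, with identity hessian and $\dim F=N+1$, and a vertex $x_0\notin F$, with the following properties. From $x_0$, every iteration of the $N$-conjugate method is regular, with $y_k\in F$ and $M_k\le2$, and $E_k=\Theta(1/k)$. The $(N+1)$-conjugate method reaches $F$ in $N+2$ iterations, using only positive coefficients.*

*b) Let $f$ be quadratic, assume Condition 1, and let $\dim F\le N$. If $x_0\notin F$ and $y_0,\dots,y_N\in F$, then iterations $0,\dots,N$ of the $N$-conjugate method are not all regular.*

**Proof:** Part a) is proved in Appendix A. For b), suppose that these iterations are regular. Then $\ell_k>0$ for $k\le N+1$, so $d_0,\dots,d_N$ are nonzero and mutually conjugate. They are parallel to the affine hull of $F\cup\{x_0\}$, which has dimension at most $N+1$. By (5), $x_{N+1}$ minimizes $f$ on this hull. Hence $x_{N+1}=x^*$, contradicting $\ell_{N+1}>0$. ⋄

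## 3 Applications to Traffic Assignment Problems

Consider a unit demand served by $n$ identical parallel roads, and one more route that is strictly slower at equilibrium. Let the travel times be continuously differentiable and nondecreasing, with slope $t'>0$ on the $n$ roads at equilibrium. The usual BPR functions are an example. The vectors in $V$ have inner products $t'(\delta_{ij}-1/n)$, so $\nu=n$. Theorem 1 thus applies to one conjugate direction when $n\ge9$, and to two when $n\ge13$.

We now give a network where neither a nearby start nor a safeguard is needed, and where the bound is essentially attained. Its core is the simplex example of (Jaggi, 2013) and (Lan, 2013), but we keep $n$ fixed and let $k\to\infty$.

### 3.1 Parallel Roads with a Bypass

There are three nodes $O$, $B$ and $D$. From $O$ to $D$ run $n$ parallel *roads*, each with travel time $1+x$ at flow $x$. The links $OB$ and $BD$ form the *bypass*, and each has travel time $\frac14+\frac x{2n}$. The demand is 1 from $O$ to $D$, and $n+4$ from $O$ to $B$.

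Let $x(i)$ be the flow on road $i$, and $h$ the through flow on the bypass. The bypass takes time $1+(2+h)/n$. Up to an additive constant, the equilibrium problem is to minimize

$$f=\frac12\sum_{i=1}^nx(i)^2+\frac{2h+h^2/2}{n}\qquad\text{subject to}\quad\sum_ix(i)+h=1,\quad x(i),h\ge0. \tag{12}$$

The solution is $x^*(i)=1/n$, $h^*=0$, and Condition 1 holds with $\ell=h/n$. We start from the all-or-nothing assignment at free flow times, which is $h_0=1$.

The least loaded road is always faster than the bypass. Hence $y_k$ is a unit vector $e_{i_k}$, and we say that road $i_k$ is *picked* at time $k$. Until a full step occurs, $T_k=1/h_k$ and $\theta_k=n(T_{k+1}-T_k)$. We introduce

$$W_k(i)=nT_kx_k(i),\qquad P_k=M_ks_k,\qquad g_k=\theta_k/M_k,$$

so that $W_{k+1}=W_k+g_kP_k$.

If the iterations before $k$ are regular, (5) gives $\langle x_k,d_j\rangle=2M_jh_j/n$ for $j\in J_k$. Therefore

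$$\hat a_{kj}\|d_j\|^2=\frac{M_j\,(2+W_j(i_k))}{nT_j}-P_j(i_k). \tag{13}$$

### 3.2 The Speed-up from Conjugation

**Theorem 3 (Catalan law)** *There are absolute constants $\rho_0,c,K>0$ with the following property. Let $N+1\le\rho_0n$, and run the $N$-conjugate method on (12) from the free flow start, with any tie-breaking. Then every iteration is regular, with $M_k\le2$, and $E_k=\Theta(1/k)$. For $N=0$ we have $kE_k\to(n-1)/(2n)$. For $N\ge1$ and all large $k$,*

$$\left|\,kE_k-\frac{n-1}{2n}\,C\!\left(\frac N{n-1}\right)^{-2}\right|\le K\left(\frac N{n^2}+e^{-cn/N}\right).$$

Regularity is proved in Appendix B, and the constant is derived in Appendix C. The bound of Theorem 1, with $\mu=1/n$ and $\nu=n$, differs from this constant by $O(N/n^2)$. It is thus sharp up to the stated error.

**Corollary 1** *On (12), from the free flow start and for large $n$, the ratio of the FW error to the CFW error at iteration $k$ is $1+2/n+O(n^{-2})$ for all large $k$. For BFW the ratio is $1+4/n+O(n^{-2})$.*

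**Proof:** Take $N=0,1,2$ in Theorem 3, and use $C(\rho)^2=1+2\rho+O(\rho^2)$. ⋄

Some restriction on $N/n$ is necessary.

**Proposition 1** *If $n$ is even and $N\ge n/2$, the $N$-conjugate method solves (12) exactly in $n$ iterations from the free flow start.*

**Proof:** We claim that, for $k\le n/2$, the point $x_k$ minimizes $f$ on the affine hull of $x_0$ and $k$ distinct roads. This minimizer has $h=(n-2k)/(n+k)$ and flow $(2+h)/n$ on each of those roads.

Given the claim for some $k<n/2$, the next pick is an unused road, so the coefficients (13) are positive. The new direction is conjugate to all earlier ones, and hence the search line passes through the next minimizer. That point has $h\ge0$, so it is reached with $\tau_k\le1$.

At $k=n/2$ a full step has been taken, and the flow is uniform on $n/2$ roads. From then on each FW direction points from a uniform flow to an unused road, and is already conjugate to those used since the restart. Each step makes the flow uniform on one more road, so $x_n=x^*$. ⋄

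### 3.3 On the Efficiency of Conjugate FW Methods

On (12), the number of conjugate directions needed to escape the $1/k$ rate from the free flow start is of exact order $n$. In the range of Theorem 3 full steps never occur, and the better directions yield only the factor $C^2$. Thus no fixed $N$ improves the exponent of FW on all networks, or guarantees any fixed asymptotic speed-up greater than 1.

This does not conflict with the large gains measured on standard test networks, whose optimal faces may have small $\nu$. We also note what has not been proved. The $\rho_0$ given by our proof is very small, and we do not locate the critical ratio $N/n$. For $N\ge1$ we do not show that $kE_k$ has a limit. The polytope of Theorem 2 is not claimed to come from a traffic network.

## APPENDIX

## A Construction for Theorem 2

Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$, extended to all integer indices by $e_{k+N+1}=-e_k$. With $\kappa=1/(4N+4)$ and $1<\lambda<2$, put

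$$v_k=e_k-\kappa\sum_{j=k-N}^{k-1}e_j\quad(k\in\mathbb Z),\qquad v_k'=\lambda e_k-\kappa\sum_{j=0}^{k-1}e_j\quad(0\le k<N).$$

In $\mathbb R^{N+2}$, with coordinates $(u,h)$, let $F$ be the convex hull of these finitely many points, placed at $h=0$. Let

$$x_0=\Big(-\varepsilon\sum_{l=0}^N\xi^le_l,\ \varepsilon^2\Big),\qquad X=\operatorname{conv}(F\cup\{x_0\}),\qquad f=\tfrac12\|u\|^2+h+\tfrac12h^2.$$

We choose first $\lambda-1$, then $\xi$, then $\varepsilon$ positive and small.

The vectors $v_0,\dots,v_N$ are independent by diagonal dominance, and $v_{k+N+1}=-v_k$. So $x^*=0$ is in the relative interior of $F$, and Condition 1 holds with $\ell=h$.

We will show that $y_k=\bar y_k$, where $\bar y_k=v_k'$ for $k<N$ and $\bar y_k=v_k$ otherwise. Thus $\bar y_k=\lambda_ke_k-\kappa\sum_{j\in J_k}e_j$, with $\lambda_k=\lambda$ for $k<N$ and $\lambda_k=1$ otherwise. Define numbers $z_k\le4/3$ by

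$$\lambda_kz_k=1+\kappa\sum_{j\in J_k}z_j. \tag{14}$$

**Two linear programs.** Let $k>N$. We claim that, among the points generating $F$, the point $\bar y_k$ maximizes the inner product with

$$-\sum_{j=k-N-1}^{k-1}z_je_j=\sum_{m=0}^Nw_me_{k+m},\qquad w_m=z_{k-N-1+m}, \tag{15}$$

with a positive margin independent of $k$. Since $\kappa N<1/4$, the solution of (14) depends continuously on $\lambda$, uniformly in $k$. So it suffices to obtain the margin $\kappa^2$ at $\lambda=1$. In that case (14) gives $w_m\ge1$ and $w_m\le(1+\kappa)w_{m-1}$.

The points $v_j$ are, for $0\le m\le N$,

$$\pm\Big(e_{k+m}+\kappa\sum_{m<l\le N}e_{k+l}-\kappa\sum_{0\le l<m}e_{k+l}\Big),$$

and $v'_j$ is $v_j$ with at least one $\kappa$-term deleted. The value at $v_k$ is $w_0+\kappa\sum_{l\ge1}w_l\ge1$. There are three kinds of competitors.

- With the minus sign, the value is negative.
- With the plus sign and $m=0$, a deleted term costs at least $\kappa$.
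- With the plus sign and $m\ge1$, the value is at most $w_m+\kappa\sum_{l>m}w_l$. This falls short by $\sum_{l=1}^m(w_{l-1}-(1-\kappa)w_l)\ge\kappa^2$.

This proves the claim, and we fix $\lambda$.

For $k\le N$, the point $\bar y_k$ has strictly the largest $e_k$-coordinate among the generating points. For small $\xi$ it is therefore the unique maximizer of the inner product with $\sum_{l=k}^N\xi^le_l$. We fix $\xi$.

**The induction.** Suppose that all iterations $j<k$ are regular, with $y_j=\bar y_j$, $\frac12\le\|d_j\|\le3$ and $M_j\le2$. The constants implied below depend only on $N,\lambda,\xi$.

Since $f$ decreases, $\|x_j\|=O(\varepsilon)$ for $j\le k$. For $j<k$ we have $h_j\le G_j=O(\varepsilon)$, so (7) gives $h_j/9\le\tau_j=O(\varepsilon)$. Thus

$$\sum_{j<k}h_j^2\le9\sum_{j<k}(h_j-h_{j+1})\le9\varepsilon^2.$$

Let $\hat d_j=d_j/\|d_j\|$. Its $h$-component is $-M_jh_j/\|d_j\|=O(h_j)$. For $j\le N$, Gram-Schmidt applied to the vectors $\bar y_j+O(\varepsilon)$ gives $\hat d_j=e_j+O(\varepsilon)$.

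For $j>N$, both $\hat d_j$ and $\hat d_{j-N-1}$ are orthogonal to the $N$ orthonormal vectors between them. Deleting the $h$-components changes all inner products among these vectors by $O(h_{j-N-1}^2)$. The remaining $u$-parts lie in $\mathbb R^{N+1}$, so those of $\hat d_j$ and $\hat d_{j-N-1}$ agree up to sign and an error $O(h_{j-N-1}^2)$. Summing the errors, $\hat d_j=\pm e_j+O(\varepsilon)$. The sign is plus, because $(\bar y_j-x_j)^T\hat d_j=\|d_j\|>0$.

It follows that $\|d_j\|=\lambda_j+O(\varepsilon)$ and $a_{ji}\|d_i\|=\kappa+O(\varepsilon)$. Comparing (3) with the contractive recursion (14), we get

$$M_j/\|d_j\|=z_j+O(\varepsilon)\qquad(j<k).$$

We can now identify $y_k$. If $k\le N$, then (5) gives $x_k=x_0-\sum_{j<k}(\nabla f(x_0)^T\hat d_j)\hat d_j$. Hence $-u_k/\varepsilon=\sum_{l=k}^N\xi^le_l+O(\varepsilon)$.

If $k>N$, then (5) says that, for $k-N-1\le j<k$, the inner product of $u_k$ with the $u$-part of $\hat d_j$ is

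$$(1+h_k)M_jh_j/\|d_j\|=h_k(z_j+O(\varepsilon)).$$

Hence $-u_k/h_k$ equals (15) up to $O(\varepsilon)$.

In both cases $\bar y_k$ is the unique best point of $F$. The vertex $x_0$ is worse, since $\nabla f(x_k)^Tx_0\ge-O(\varepsilon)\|u_k\|$, while $F$ contains a fixed ball of the hyperplane $h=0$ around $0$. So $y_k=\bar y_k$.

Consequently $\hat a_{kj}\|d_j\|=\kappa+O(\varepsilon)>0$, $d_k=\lambda_ke_k+O(\varepsilon)$, and $M_k=\lambda_kz_k+O(\varepsilon)\le2$. By (7), $\tau_k=O(\varepsilon)<1$. This completes the induction, and Lemma 2 gives $E_k=\Theta(1/k)$.

**One more direction.** The $(N+1)$-conjugate method performs the same iterations $0,\dots,N$. It then finds $y_{N+1}=-e_0-\kappa(e_1+\dots+e_N)$, so all $N+1$ coefficients are positive. The conjugate directions $d_0,\dots,d_{N+1}$ span $\mathbb R^{N+2}$. The search line therefore passes through the unconstrained minimizer $(0,-1)$, which lies beyond $s_{N+1}\in F$. Hence $\tau_{N+1}=1$ and $x_{N+2}\in F$. ⋄

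## B Regularity of the Run in Theorem 3

With $f$ as in (12), define

$$L_k=nT_k\nabla f(x_k)^Tx_k,\qquad r_k(i)=L_k-W_k(i),\qquad R_k=\max_ir_k(i)=r_k(i_k)=nT_kG_k.$$

The entries of $W_k$ have mean $T_k-1$. Let $\sigma_k^2$ be their variance, and let $m_k$ be the mean of $r_k$. Direct computation gives

$$L_k=2+\frac{\|W_k\|^2+n}{nT_k},\qquad m_k=L_k-T_k+1=1+\frac{2+\sigma_k^2}{T_k},\qquad E_k\ge\frac{\sigma_k^2}{2nT_k^2}. \tag{16}$$

In particular $R_k\ge m_k\ge1$ and $R_0=3$. Since $\nabla f(x_k)^Tx_k\le2f(x_k)\le2f(x_0)=5/n$, we also have

$$L_k\le5T_k,\qquad G_k\le5/n,\qquad\|x_k\|^2\le5/n. \tag{17}$$

Suppose that iterations $0,\dots,k$ are regular. By (6), $r_{k+1}(i_k)=0$ and $W_{k+1}^Ts_k=L_{k+1}$. By (16),

$$nT_{k+1}(L_{k+1}-L_k)\le\|W_{k+1}\|^2-\|W_k\|^2\le2\theta_kL_{k+1}.$$

As $W_k$ is nondecreasing in $k$, (17) yields

$$r_{k+1}(i)\le r_k(i)+10\theta_k/n. \tag{18}$$

**Lemma 3** *There are absolute constants $R\ge6$ and $\rho_0>0$ such that, for $N+1\le\rho_0n$, every iteration $k$ is regular and satisfies the following, where $\beta=10N/n$ and $\Lambda=n/(40R)$:*

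*i) $R_k\le R$;*

*ii) if $p<k$ and $i_p=i_k$, then $k-p>\Lambda$;*

*iii) $0<a_{kj}\le b_{kj}\le10/n$ for $j\in J_k$, and $M_k\le1+2\beta\le2$;*

*iv) $\frac34\le\|d_k\|^2\le2$, $\ \tau_k\le20/n$, and $R_k/2\le g_k\le2R_k$.*

**Proof:** We fix $R$ below and then take $\rho_0$ small in terms of $R$, which also makes $n$ large. Assume the statements for all $j<k$. Then $R_j/2\le\theta_j\le4R$ for $j<k$. By (7), $E_j-E_{j+1}\ge E_j^2/4$, and hence $E_j\le4/j$ for $1\le j\le k$.

We begin with two estimates. Unrolling (3), we have $P_l=\sum_{p\le l}U_{lp}e_{i_p}$ for $l<k$, with $U_{ll}=1$. For $p<l$, the number $U_{lp}$ is a sum of products of the $b$'s, taken over decreasing chains from $l$ to $p$ with jumps at most $N$. There are at most $N^{t-1}$ chains with $t$ jumps, and $t\ge(l-p)/N$. Therefore

$$U_{lp}\le\frac{20}n\,\beta^{\lceil(l-p)/N\rceil-1}\qquad(p<l). \tag{19}$$

For $N=0$ these numbers vanish.

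Picks of one road are more than $\Lambda\ge2N$ apart. So if $p$ is the last pick of road $i$ before $l$, its picks before $l$ together contribute at most twice the right side of (19) to $P_l(i)$. Summed over $l>p$, this bound is at most $8\beta$.

For $j\le k$ and a road $i$, let $q=p+1$, where $p$ is its last pick before $j$, and let $q=0$ if there is none. Then $W_q(i)\le L_q$. Taking $16\beta R\le1$, we get

$$W_j(i)\le L_q+16\beta R\le T_q+m_q. \tag{20}$$

By (18), $m_j\le R_j\le2R$ for all $j\le k$. The deviation of $W_j(i)$ from its mean is $m_j-r_j(i)\ge-2R$, and by (20) it is at most $2R+1$. Thus

$$\sigma_j\le3R\qquad(j\le k). \tag{21}$$

*Proof of i).* By (16) and (21), $m_j\le3+3R\sqrt{8n/j}$ for $1\le j\le k$. This is at most $3+R/1000$ when $j\ge An$, for an absolute constant $A$. When $j\le An$, we have $m_j\le5T_j\le5e^{40A}$ by iv). So $m_j\le A'+R/1000$ for all $j\le k$, with $A'$ independent of $R$. We fix $R>4000(A'+1)$.

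Suppose that $R_k>R$, and let $Q=\lfloor n/80\rfloor\ge n/100$. By (18), $R_j$ grows by at most $40R/n$ per iteration. Hence $k>Q$, and $R_j\ge R/2$ for $k-Q\le j<k$. This gives $T_k-T_{k-Q}\ge QR/(4n)\ge R/400$.

At least half of the roads are not picked in these $Q$ iterations. Averaging (20) over the roads, with $j=k$, we obtain

$$T_k-1\le T_k-R/800+A'+R/1000,$$

which contradicts the choice of $R$.

*Proof of ii).* Since $r_{p+1}(i_p)=0$, (18) gives $1\le R_k\le40R(k-p-1)/n$.

*Proof of iii).* Let $j\in J_k$. We have $W_j(i_k)\ge\max(0,T_j-R)$, so the first term in (13) is at least $2/(Rn)$. By ii), any earlier pick of $i_k$ precedes $j$ by more than $N$. Hence $P_j(i_k)\le40\beta/n<2/(Rn)$, and $\hat a_{kj}>0$.

On the other hand $W_j(i_k)\le W_k(i_k)\le T_k-1$, and $T_k/T_j\le(1-20/n)^{-N}\le1.1$. So (13) gives $\hat a_{kj}\le6/n$. By (4), $b_{kj}-a_{kj}=O(N/n^2)\le4/n$. Finally, (3) gives $M_k\le1+2\beta$.

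*Proof of iv).* We have $d_k=P_k-M_kx_k$ and $1\le\|P_k\|\le1+2\beta$, so (17) gives the bounds on $\|d_k\|^2$. By (7) and (17), $\tau_k\le20/n<1$, and the iteration is regular. Also by (7),

$$g_k=\frac{R_k}{(1-\tau_k)\|d_k\|^2}, \tag{22}$$

which lies between $R_k/2$ and $2R_k$. ⋄

## C Derivation of the Constant in Theorem 3

By Lemma 3 the hypotheses of Lemma 2 hold. So $E_k=\Theta(1/k)$, $x_k\to x^*$, $\tau_k\to0$ and $T_k\to\infty$. By (16) and (21), $m_k\to1$ and $L_k-T_k\to0$.

The *age* of a road at time $k$ is $k-p$, where $p$ is its last pick before $k$. By (20), $T_k-R\le W_k(i)\le T_q+R$. Since $\theta_j\ge1/2$, every road is eventually picked, and all ages are $O(n)$.

Put $\rho=N/(n-1)$ and $C=C(\rho)$. For $N\ge1$ let $\eta=N/n^2+e^{-cn/N}$, with $c=(\ln2)/(80R)$. For $N=0$ let $\eta>0$ be arbitrary. Below, all indices are sufficiently large, so that $o(1)$ terms are absorbed. Implied constants depend only on $R$.

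**Step 1. The coefficients.** By (19) and Lemma 3 ii), $P_j(i_k)=O(\eta/n)$ for $j\in J_k$, and $P_j(i_j)=1+O(\eta/n)$. The other entries of $P_j$ are $O(1/n)$ and have sum $O(N/n)$. Therefore

$$\|d_j\|^2=\|P_j\|^2-M_j^2/n+o(1)=1-1/n+O(\eta). \tag{23}$$

As $W_j(i)/T_j\to1$, equations (13) and (4) give $b_{kj}=(M_j+O(\eta))/(n-1)$. So (3) becomes

$$M_k=1+\frac1{n-1}\sum_{j\in J_k}M_j^2+O(\eta).$$

The function $M-\rho M^2$ has slope at least $1/2$ on $[1,2]$, and equals 1 at $C$. Taking upper and lower limits, we find

$$M_k=C+O(\eta),\qquad b_{kj}=\frac{C+O(\eta)}{n-1}. \tag{24}$$

Let $\bar U_{l-p}$ be the value of $U_{lp}$ when every $b$ is replaced by $C/(n-1)$. It also satisfies (19). Comparing products chain by chain,

$$\sum_{l>p}|U_{lp}-\bar U_{l-p}|\le\sum_{t\ge1}N^t\,t\,(10/n)^{t-1}O(\eta/n)=O(\eta).$$

Moreover $\sum_{l\ge1}\bar U_l=O(\rho)$ and $\sum_{l\ge\Lambda}\bar U_l=O(\eta)$.

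**Step 2. The residuals.** Let road $i$ have last pick $p$ before $k$. Since $r_{p+1}(i)=0$,

$$r_k(i)=L_k-L_{p+1}-\sum_{p<l<k}g_lP_l(i)=\sum_{p<l<k}g_l\Big(\frac Cn-\bar U_{l-p}\Big)+O(\eta).$$

Here picks of $i$ before $p$ contribute only $O(\eta)$, by (19) and Lemma 3 ii).

Let $\bar g+\omega$ and $\bar g-\omega$ be the upper and lower limits of $g_k$. Write $g_k=\bar g+\delta_k$ and $\zeta=\rho\omega+\eta$. Then

$$r_k(i)=\Phi(k-p)+\frac1n\sum_{p<l<k}\delta_l+O(\zeta),\qquad\Phi(a)=\bar g\sum_{l=1}^{a-1}\Big(\frac Cn-\bar U_l\Big). \tag{25}$$

The increments of $\Phi$ are $O(1/n)$.

**Step 3. The picks are almost cyclic.** Let $p$ be the last pick of $i_k$ before $k$, and let another road $i'$ have last pick $p'<p$. Both ages exceed $\Lambda$. As $C\ge1$ and $g_l\ge1/2$, (25) gives

$$0\ge r_k(i')-r_k(i_k)\ge\frac1n\sum_{p'<l\le p}g_l-O(\zeta)\ge\frac{p-p'}{2n}-O(\zeta).$$

Hence $p-p'\le\Delta$, for an integer $\Delta=O(\zeta n)$ independent of $k$, possibly zero.

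At most $\Delta$ roads therefore have their last pick before $p$, so $k-p\ge n-\Delta$. Conversely, no road is picked twice in the interval $(p+\Delta,k)$. Otherwise, at its second pick, the bound just proved would fail with $i_k$ in the role of $i'$. Since $i_k$ is not picked in that interval either, $k-p\le n+\Delta$. Thus

$$|k-p-n|\le\Delta. \tag{26}$$

**Step 4. The scaled steps are almost constant.** By (22) and (23), $R_k=(1-1/n)g_k+O(\eta)$. Applying (25) to $i_k$ and using (26), we get

$$\delta_k=\frac1{n-1}\sum_{j=1}^{n-1}\delta_{k-j}+K_1+O(\zeta).$$

By (26), the ages at time $k$ are $1,\dots,n$, with at most $\Delta$ exceptions. Averaging (25) over the roads and using $m_k\to1$, we get

$$\sum_{j=1}^{n-1}\frac{n-j}{n^2}\,\delta_{k-j}=K_2+O(\zeta).$$

Here $K_1$ and $K_2$ do not depend on $k$. Combining the two relations,

$$\delta_k=\sum_{j=1}^{n-1}\Big(\frac1{n-1}-\frac{n-j}{n^2}\Big)\delta_{k-j}+K_1+K_2+O(\zeta).$$

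The weights are nonnegative and have sum $(n+1)/(2n)\le2/3$. Subtracting the lower limit from the upper limit gives $2\omega\le\frac43\omega+O(\rho\omega+\eta)$. After decreasing $\rho_0$ if necessary, we conclude that $\omega=O(\eta)$.

**Step 5. The constant.** By (23), (24) and Step 4,

$$\theta_k=\bar gC+O(\eta),\qquad\theta_k^2\|s_k-x^*\|^2=g_k^2\|d_k\|^2+o(1)=\bar g^2\,\frac{n-1}n+O(\eta).$$

Inserting these in (8),

$$\frac1{kE_k}=\bar gC+O(\eta)=\bar g^2\,\frac{n-1}{2n}+O(\eta).$$

Since $\bar g\ge1/2$, it follows that $\bar g=2nC/(n-1)+O(\eta)$, and hence

$$\frac1{kE_k}=\frac{2n}{n-1}\,C^2+O(\eta).$$

By (8) the left side is at least $1/2-o(1)$, so we may invert. This gives the estimate in Theorem 3. For $N=0$ we have $C=1$ and $\eta$ arbitrary, which gives the stated limit. ⋄

## Reference

M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm," *SIAM J. Control* **6**, 509–516 (1968).

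Z. Chen and Y. Sun, "Reducing discretization error in the Frank-Wolfe method," *Proceedings of AISTATS*, PMLR **206** (2023). arXiv:2304.01432.

M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.* **3**, 95–110 (1956).

J. Guélat and P. Marcotte, "Some comments on Wolfe's 'away step'," *Math. Programming* **35**, 110–119 (1986).

D. W. Hearn, S. Lawphongpanich, and J. A. Ventura, "Finiteness in restricted simplicial decomposition," *Oper. Res. Lett.* **4**(3), 125–130 (1985).

I. N. Ignashin and D. V. Yarmoshik, "Modifications of the Frank-Wolfe algorithm in the problem of finding an equilibrium distribution of traffic flows" (in Russian), arXiv:2403.04863 (2024).

M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *Proceedings of ICML*, 427–435 (2013).

G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550 (2013).

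M. Mitradjieva and P. O. Lindberg, "The stiff is moving - Conjugate direction Frank-Wolfe methods with applications to traffic assignment," *Transportation Sci.* **47**(2), 280–293 (2013).

P. Wolfe, "Convergence theory in nonlinear programming," in: J. Abadie ed., *Integer and Nonlinear Programming*, North-Holland, Amsterdam, 1–36, 1970.
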